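# Optimal prediction rates for high dimensional VAR with low rank transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of an $M$-dimensional vector auto-regressive (VAR) process from $n$ observations, when the transition matrix has an unknown rank $r_0$. For Lipschitz losses, Alquier, Bertin, Doukhan and Garnier proved that the best matrix of rank $r$ can be matched up to a remainder $M\sqrt{r\log n/n}$. Under their assumptions on the process, and for every convex Lipschitz loss, we match the best matrix of any rank up to

$$\min\Big\{\sqrt{r_0M/n},\ \ M\big(\sqrt s+\sqrt{r_0}\log^3 n\big)/n\Big\},\qquad n\ge M,$$

where $s$ is the sum of the $r_0$ largest eigenvalues of the noise covariance. This fast rate needs no strong convexity, no margin condition, and no density or symmetry of the noise. We prove a lower bound of the same form, which differs only in the logarithmic factor. For losses that need not be convex, we show that the minimax remainder is exactly of order $M\sqrt{r/n}$ when $n\ge rM$.

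## 1 Introduction

Forecasts of sales, electricity loads or economic indicators are often produced for many series at once. Their cost is not always quadratic: absolute errors are common, and quantile losses are used when a shortage and a surplus have different prices. Statistical learning provides guarantees for such losses on dependent data, see Meir (2000) and Alquier and Wintenberger (2012).

In high dimension some structure is needed. Alquier et al. (2020) considered the $\mathbb R^M$-valued process

$$X_t=AX_{t-1}+\xi_t, \tag{1}$$

where $A$ is a contraction of rank at most $r_0$. They only ask the coordinates of the noise to have exponential moments, so the noise may be discrete, degenerate or strongly correlated. For any Lipschitz loss, their rank-penalized estimator predicts as well as the best contraction of rank $r$, up to a term of order $M\sqrt{r\log n/n}$. They raise the question of faster rates for strongly convex losses.

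Much more is known about quadratic criteria. Bounds of order $r_0M/n$ on the squared Frobenius error, up to logarithms, are proved by Negahban and Wainwright (2011), Basu et al. (2019), Wang and Tsay (2023), Yüksel et al. (2025) and Zheng et al. (2026). They involve the conditioning of a covariance matrix. For a Lipschitz loss they only give $\sqrt{r_0M/n}$, unless the risk is smooth, as it is with non-degenerate Gaussian noise. The fast rates for general losses of Alquier et al. (2013), Agarwal and Duchi (2013) and Alquier et al. (2019) require strong convexity or a Bernstein (margin) condition.

We show that in model (1) convexity alone gives a fast rate, and we determine how this rate depends on the dimension, the rank and the noise. For example, when the coordinates of the noise are uncorrelated, the remainder $M\sqrt{r_0\log n/n}$ becomes $M\sqrt{r_0}\log^3 n/n$. Without convexity, we remove the logarithm from the bound of Alquier et al. (2020) and prove that no estimator can do better.

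The idea behind the fast rate is simple. Since $X_{t-1}$ is centered and independent of $\xi_t$, the matrix $A$ minimizes the risk for all convex losses at once. We may therefore locate it with the quadratic loss, in an ellipsoid of radius about $n^{-1/2}$. Inside this ellipsoid we run a subgradient method on the loss of interest. Its error is the radius multiplied by another factor $n^{-1/2}$. The work lies in obtaining the right dimension factors for dependent data, with no condition on the covariance.

Refining a preliminary estimator is an old idea, see Bickel (1975). Our first stage is reduced-rank ridge regression (Mukherjee and Zhu, 2011), analyzed through a basic inequality as in Bunea et al. (2011). The second is the averaged subgradient method (Nemirovski et al., 2009), studied for mixing data by Agarwal and Duchi (2013). For independent pairs and general Lipschitz losses, the upper bound $M\sqrt{r/n}$ follows from Maurer (2016). Our non-convex lower bound encodes signs by almost orthogonal vectors. This device is used by Feldman (2016), Magen and Shamir (2023) and Schliserman and Koren (2024) to study uniform convergence and empirical risk minimization. Here the lower bound holds for all estimators, within model (1).

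Section 2 states the assumptions. Section 3 contains the estimators and the upper bounds, and Section 4 the lower bounds. We conclude in Section 5, and all proofs are in Section 6.

### Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The order on symmetric matrices is $\preceq$. For $H\succeq0$ we put $\|Q\|_H=\|QH^{1/2}\|_F$. The singular value decomposition of $Q$ truncated at rank $k$ is $[Q]_k$, and

$$\mathcal M(\rho,r)=\{Q\in\mathbb R^{M\times M}:\ \operatorname{rank}(Q)\le r,\ \|Q\|\le\rho\}.$$

The letter $C$ denotes a positive constant that may change from line to line. It depends only on the parameters $c,d,\rho$ below.

## 2 Vector auto-regressive process and assumptions

The variables $(\xi_t)_{t\in\mathbb Z}$ are i.i.d. and centered. We keep the three main assumptions of Alquier et al. (2020).

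**Assumption 1.** $A\in\mathcal M(\rho,r_0)$, with $0<\rho<1$ and $1\le r_0\le M$.

**Assumption 2.** For some $c>0$ and $d>1$, every coordinate of the noise satisfies $\mathbb E\exp(|\xi^{(j)}|/c)\le d$.

**Assumption 3.** The loss $\ell:\mathbb R^M\to\mathbb R$ is $1$-Lipschitz.

We observe $X_1,\dots,X_n$, $n\ge2$, from the stationary solution $X_t=\sum_{k\ge0}A^k\xi_{t-k}$. Let $\Sigma$ and $\Gamma$ be the covariance matrices of $\xi_t$ and $X_t$, and let

$$s=\text{the sum of the } r_0 \text{ largest eigenvalues of }\Sigma.$$

We always have $s\le CM$. If the coordinates of the noise are uncorrelated, then $s\le Cr_0$. As in Alquier et al. (2020), the estimators may use $c,d,\rho$. They use neither $r_0$ nor $\Sigma$.

## 3 Estimators, prediction and adaptation to the rank

The risk and the empirical risk of a matrix $Q$ are

$$R(Q)=\mathbb E\,\ell(X_t-QX_{t-1}),\qquad R_n(Q)=\frac1{n-1}\sum_{t=2}^n\ell(X_t-QX_{t-1}).$$

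We begin with arbitrary Lipschitz losses and the estimators of Alquier et al. (2020), with a smaller penalty.

**Definition 3.1 (Fixed-rank and rank-penalized estimators).** Let $\hat A_r$ minimize $R_n$ over $\mathcal M(\rho,r)$. Given $K>0$, let $\hat r$ minimize $R_n(\hat A_r)+KM\sqrt{r/n}$ over $1\le r\le M$.

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $K=K_0(1-\rho)^{-5/4}$ for a suitable $K_0=K_0(c,d)$. For any $x>0$, with probability at least $1-e^{-x}$, simultaneously for all $1\le r\le M$,*

$$\max\{R(\hat A_r),R(\hat A_{\hat r})\}\le\min_{Q\in\mathcal M(\rho,r)}R(Q)+2KM\sqrt{\frac rn}+2K\sqrt M\Big(\sqrt{\frac xn}+\frac xn\Big).$$

Compared with the two theorems of Alquier et al. (2020), the logarithm and the condition on $n$ have disappeared, and $(1-\rho)^{-5/4}$ replaces $(1-\rho)^{-3/2}$.

Assume now that $\ell$ is convex. Jensen's inequality, conditionally on $\xi_t$, gives

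$$R(Q)=\mathbb E\,\ell\big(\xi_t+(A-Q)X_{t-1}\big)\ge\mathbb E\,\ell(\xi_t)=R(A)\quad\text{for all }Q. \tag{2}$$

Fix $0<\eta\le1/2$ and put

$$\Lambda=\log\frac{nM}\eta,\quad b=\Big(1+\frac{30cd}{1-\rho}\Big)\sqrt M\,\Lambda,\quad L=\Big\lceil\frac\Lambda{1-\rho}\Big\rceil,\quad J=\Big\lfloor\frac{n-1}{6L}\Big\rfloor,\quad N=JL.$$

If $J=0$, our estimator is $\hat A=0$. Otherwise, let $t_j=1+2L(j-1)$ and define the batches

$$I_j=\{t_j+L,\dots,t_j+2L-1\},\qquad 1\le j\le3J.$$

Each batch is preceded by a gap of length $L$. Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be the unions of the first, middle and last $J$ batches. Finally, set

$$\hat\Gamma_i=\frac1N\sum_{t\in\mathcal T_i}X_tX_t^T,\qquad H_\lambda=\hat\Gamma_1+\lambda I,\qquad\lambda_0=\frac{64Lb^2\Lambda}N,$$

$$\mathcal G=\{2^i\lambda_0:\ 0\le i\le\lceil\log_2n\rceil\},\qquad \nu_{k,\lambda}=\Lambda+\min\big\{\sqrt M+\Lambda\sqrt k,\ \sqrt{M/\lambda}\big\}.$$

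**Definition 3.2 (Localized estimator).** Let $C_1,C_2>0$. The first two steps are carried out for each $k\in\{1,\dots,M\}$ and $\lambda\in\mathcal G$.

1. *Localization.* Compute
$$\tilde A_{k,\lambda}=\Big[\frac1N\sum_{t\in\mathcal T_1}X_{t+1}X_t^TH_\lambda^{-1/2}\Big]_kH_\lambda^{-1/2},$$
$$\mathcal K_{k,\lambda}=\big\{Q:\ \|Q\|\le\rho,\ \|Q-\tilde A_{k,\lambda}\|_{H_\lambda}\le C_1\sqrt{k\lambda}\big\}.$$
Discard $(k,\lambda)$ if this convex set is empty.

2. *Descent.* Let $\Pi$ be the projection on $\mathcal K_{k,\lambda}$ for $\|\cdot\|_{H_\lambda}$, and let $\gamma=\sqrt{k\lambda/N}/\nu_{k,\lambda}$. Start from $Q_{J+1}=\Pi(0)$. For $J<j\le2J$, pick subgradients $g_t\in\partial\ell(X_{t+1}-Q_jX_t)$, $t\in I_j$, by a fixed measurable rule, and put
$$G_j=\sum_{t\in I_j}g_tX_t^T,\qquad Q_{j+1}=\Pi(Q_j+\gamma G_jH_\lambda^{-1}).$$
Let $\bar Q_{k,\lambda}$ be the average of $Q_{J+1},\dots,Q_{2J}$.

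3. *Selection.* Let $\mathcal C$ consist of $0$ and all the $\bar Q_{k,\lambda}$. Choose
$$\check A\in\operatorname*{argmin}_{Q\in\mathcal C}\Big\{\frac1N\sum_{t\in\mathcal T_3}\|X_{t+1}-QX_t\|^2+\lambda_0\|Q\|_F^2\Big\},$$
$$\hat A\in\operatorname*{argmin}_{Q\in\mathcal C}\Big\{\frac1N\sum_{t\in\mathcal T_3}\ell(X_{t+1}-QX_t)+\frac{C_2\Lambda}{\sqrt n}\|Q-\check A\|_{H_{\lambda_0}}\Big\}.$$

The computation only involves singular value decompositions, subgradients and projections on convex sets. The output satisfies $\|\hat A\|\le\rho$, but it need not have low rank. Our main result is the following.

**Theorem 3.2.** *Let Assumptions 1–3 hold and let $\ell$ be convex. For suitable $C_1,C_2$ depending only on $c,d,\rho$, with probability at least $1-\eta$,*

$$R(\hat A)\le\min_{Q\in\mathbb R^{M\times M}}R(Q)+C\min\left\{\sqrt{\frac{r_0M}n}\Big(1+\frac{\Lambda^3}{\sqrt n}\Big),\ \frac Mn\big(\sqrt s+\Lambda^3\sqrt{r_0}\big)\right\}.$$

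For fixed $\eta$ and $n\ge M$, the quantity $\Lambda$ is of order $\log n$. This gives a simpler statement.

**Corollary 3.3.** *Under the same assumptions, if $n\ge M$, then with probability at least $1-\eta$,*

$$R(\hat A)\le\min_{Q}R(Q)+D_1\min\left\{\sqrt{\frac{r_0M}n},\ \frac Mn\big(\sqrt s+\sqrt{r_0}\log^3n\big)\right\},$$

*where $D_1$ depends only on $c,d,\rho,\eta$.*

This remainder never exceeds $D_1M/\sqrt n$. For convex losses, it therefore improves the order of the oracle inequality of Alquier et al. (2020) for every comparison rank $r$, including $r<r_0$.

**Remark 3.1 (Neither standard estimator has a fast rate).** Take $M=1$, $A=0$ and $\ell=|\cdot|$. Let $\xi$ be $0$ with probability $p$, and a fair sign otherwise. For $|Q|\le1$,

$$R(Q)-R(0)=p(1-p)|Q|,\qquad (n-1)\big(R_n(Q)-R_n(0)\big)=N_0|Q|-QS,$$

where $S=\sum_tX_tX_{t-1}$ and $N_0=\#\{t:X_t=0,\ X_{t-1}\ne0\}$.

If $p=n^{-1/2}$, then $N_0/\sqrt n\to1$ in probability and $S/\sqrt n$ is asymptotically standard normal. With probability bounded away from zero, the empirical risk minimizer is then $\pm\rho$, and its excess risk is of order $n^{-1/2}$. If $p=1/2$, the least squares estimator is of order $n^{-1/2}$, and so is its excess risk. In both cases $\hat A$ achieves $\log^3n/n$.

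## 4 Lower bounds

In this section an estimator is any matrix-valued function of the sample, with no constraint on its rank or norm. The constant $c_*>0$ depends only on $c,d,\rho$.

**Theorem 4.1.** *Let $M\ge2$, $1\le r_0\le\bar s\le M$ and $n\ge r_0$. There is a convex loss satisfying Assumption 3 with the following property. For every estimator $\hat Q$, there is a process satisfying Assumptions 1–2 and $s\le\bar s$ for which, with probability at least $1/4$,*

$$R(\hat Q)-R(A)\ge c_*\min\left\{\sqrt{\bar s},\ \sqrt{\frac{r_0M}n},\ \frac Mn\Big(\sqrt{\bar s}+\sqrt{r_0}\log\big(e+\tfrac nM\big)\Big)\right\}.$$

For $n\ge M$ the first term can be dropped. Corollary 3.3 is thus minimax optimal up to a constant if $n\le M\bar s/r_0$ or if $\bar s\ge r_0\log^6n$, and up to logarithms in all cases. In particular, take $\bar s$ of order $M$, which adds nothing to Assumption 2. Then, for $n\ge M\ge r_0\log^6n$, the minimax rate for convex losses is exactly

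$$\min\big\{\sqrt{r_0M/n},\ M^{3/2}/n\big\}.$$

The next result shows that Theorem 3.1 is optimal in $M,r,n$ when $n\ge rM$. Hence convexity cannot be removed from Theorem 3.2.

**Theorem 4.2.** *Let $M$ exceed an absolute constant and let $1\le r\le M$. There are a non-negative loss satisfying Assumption 3 and a matrix $A$, with $\|A\|\le\rho$ and rank at most $32\log M$, with the following property. For every $n\ge2$ and every estimator $\hat Q$, there is a centered noise satisfying Assumption 2 for which, with probability at least $1/4$,*

$$R(\hat Q)\ge\min_{Q\in\mathcal M(\rho,r)}R(Q)+c_*\min\big\{\sqrt M,\ M\sqrt{r/n}\big\}.$$

## 5 Conclusion

In the low-rank VAR model, general Lipschitz losses have the minimax remainder $M\sqrt{r/n}$, while every convex Lipschitz loss admits a rate $1/n$ up to logarithms.

Some questions remain. In the convex case, a logarithmic factor is necessary by Theorem 4.1, but we do not know its exact power. We have not determined the optimal dependence on $\rho$, and the constants of Definition 3.2 are not calibrated for practice. Finally, the fast rate relies on (2), so our argument does not cover misspecified dynamics or predictors with an intercept.

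## 6 Proofs

### 6.1 Preliminaries

Assumption 2 gives $\mathbb E|\xi^{(j)}|^p\le d(cp)^p$. By Minkowski's inequality, for $p\ge2$,

$$(\mathbb E\|\xi\|^p)^{1/p}\le cdp\sqrt M,\qquad(\mathbb E\|X_t\|^p)^{1/p}\le\frac{cdp\sqrt M}{1-\rho}. \tag{3}$$

Also $\Gamma=A\Gamma A^T+\Sigma$, so $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma/(1-\rho)$.

In the next two lemmas, sums are finite, $x>0$, and $\mathbb E_{t-1}$ is the conditional expectation given the past in some filtration.

**Lemma 6.1.**

*(a) Let $Y_t$ be symmetric $p\times p$ martingale differences with $\|Y_t\|\le1/\theta$. With probability at least $1-pe^{-x}$,*
$$\sum Y_t\preceq\theta\sum\mathbb E_{t-1}Y_t^2+(x/\theta)I.$$

*(b) Let $Y_t$ be adapted $p\times p$ matrices with $0\preceq Y_t\preceq vI$. Each of the following two inequalities holds with probability at least $1-pe^{-x}$:*
$$\tfrac34\sum\mathbb E_{t-1}Y_t-4vxI\preceq\sum Y_t\preceq\tfrac54\sum\mathbb E_{t-1}Y_t+4vxI.$$

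*(c) Let $\xi_t$ be vector martingale differences with $\|\xi_t\|\le b$, and let $a_t$ be predictable. With probability at least $1-e^{-x}$,*
$$\sum\langle\xi_t,a_t\rangle\le\tfrac14\sum\|a_t\|^2+2b^2x.$$

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\log\mathbb E_{t-1}e^{\theta Y_t}\preceq\theta^2\mathbb E_{t-1}Y_t^2$. Under this condition, $\operatorname{tr}\exp(\theta\sum Y_t-\theta^2\sum\mathbb E_{t-1}Y_t^2)$ is a supermartingale starting at $p$ (Tropp, 2011, Lemma 2.1). Markov's inequality gives (a).

For (b), apply (a) with $\theta=1/(4v)$ to $\pm(Y_t-\mathbb E_{t-1}Y_t)$, whose conditional second moment is at most $v\mathbb E_{t-1}Y_t$.

For (c), Hoeffding's lemma shows that $\exp(\theta\sum\langle\xi_t,a_t\rangle-\theta^2b^2\sum\|a_t\|^2/2)$ is a supermartingale. Take $\theta=1/(2b^2)$. ∎

The next lemma explains the role of $s$. Its proof starts from the least squares recursion of Lai and Wei (1982). For a Bernstein inequality of this kind with scalar noise, see Ziemann (2024).

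**Lemma 6.2.** *Let $\xi_t$ be martingale differences in $\mathbb R^M$ with conditional covariance $\Sigma$ and $\|\xi_t\|\le b$. Let $\phi_t$ be predictable vectors and let $V_0\succ0$ be deterministic. Put*
$$S_t=\sum_{u\le t}\xi_u\phi_u^T,\qquad V_t=V_0+\sum_{u\le t}\phi_u\phi_u^T,\qquad\mathcal H=\sum_{t\le N}\phi_t^TV_t^{-1}\phi_t.$$
*With probability at least $1-(M+1)e^{-x}$,*
$$S_NV_N^{-1}S_N^T\preceq6\mathcal H\,\Sigma+20b^2xI.$$

*Proof.* Put $Z_t=S_tV_t^{-1}S_t^T$, $a_t=S_{t-1}V_t^{-1}\phi_t$ and $h_t=\phi_t^TV_t^{-1}\phi_t<1$. The last two are predictable. The Sherman–Morrison formula gives $S_{t-1}V_t^{-1}S_{t-1}^T=Z_{t-1}-a_ta_t^T/(1-h_t)$. Hence

$$Z_t-Z_{t-1}\preceq\xi_ta_t^T+a_t\xi_t^T-a_ta_t^T+h_t\xi_t\xi_t^T. \tag{4}$$

Sum the traces, and use $Z_N\succeq0$ and Lemma 6.1(c). With probability at least $1-e^{-x}$,

$$\sum\|a_t\|^2\le b^2(2\mathcal H+8x). \tag{5}$$

Now let $\bar a_t=a_t\mathbf 1\{\|a_t\|\le b\}$ and $w_t=h_t+\mathbf 1\{\|a_t\|>b\}\le2$. Define the martingale differences

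$$Y_t=\xi_t\bar a_t^T+\bar a_t\xi_t^T+w_t(\xi_t\xi_t^T-\Sigma).$$

When $\|a_t\|>b$, bound the sum of the first three terms in (4) by $\xi_t\xi_t^T$. In all cases we get

$$Z_t-Z_{t-1}\preceq Y_t-\bar a_t\bar a_t^T+w_t\Sigma.$$

We have $\|Y_t\|\le4b^2$. The inequalities $(P+P')^2\preceq2P^2+2P'^2$ for symmetric matrices and $(P+P^T)^2\preceq2PP^T+2P^TP$ for square matrices give

$$\mathbb E_{t-1}Y_t^2\preceq4b^2\bar a_t\bar a_t^T+4\|\bar a_t\|^2\Sigma+4b^2w_t\Sigma.$$

Apply Lemma 6.1(a) with $\theta=1/(4b^2)$. The terms $\bar a_t\bar a_t^T$ cancel, and

$$Z_N\preceq\sum\Big(\frac{\|\bar a_t\|^2}{b^2}+2w_t\Big)\Sigma+4b^2xI\preceq2\Big(\mathcal H+\sum\frac{\|a_t\|^2}{b^2}\Big)\Sigma+4b^2xI.$$

We conclude by (5) and $\Sigma\preceq b^2I$. ∎

### 6.2 Proof of the theorems of Section 3

**Proof of Theorem 3.1.** Here $C_0$ denotes constants depending only on $c,d$. Put $\tau=1/(1-\rho)$, $\ell_t(Q)=\ell(X_t-QX_{t-1})$ and $\Phi_r=\sup_{\mathcal M(\rho,r)}|R_n-R|$. If $\|Q\|\le1$, then $\ell_t(Q)$ is $\kappa_k$-Lipschitz in $\xi_{t-k}$, where $\kappa_0=1$ and $\kappa_k=2\rho^{k-1}$ for $k\ge1$. Note that $\sum\kappa_k\le3\tau$ and $\sum\sqrt{\kappa_k}\le4\tau$.

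Take $p$ pairs $(Q,Q')$ of matrices of norm at most $1$ with $\|Q-Q'\|\le\epsilon$. Let $Z_t\in\mathbb R^p$ collect the differences $\ell_t(Q)-\ell_t(Q')$. Following Wu (2005), write

$$Z_t-\mathbb EZ_t=\sum_{k\ge0}\mathcal P_{t-k}Z_t,\qquad\mathcal P_u=\mathbb E[\,\cdot\mid\xi_v,v\le u]-\mathbb E[\,\cdot\mid\xi_v,v<u].$$

We can bound $\mathcal P_{t-k}Z_t$ either through $\|Z_t\|_\infty\le\epsilon\|X_{t-1}\|$ or by resampling $\xi_{t-k}$. This gives

$$(\mathbb E\|\mathcal P_{t-k}Z_t\|_\infty^2)^{1/2}\le C_0\sqrt M\min(\epsilon\sqrt\tau,\kappa_k)\le C_0\tau^{1/4}\sqrt{M\epsilon\kappa_k}.$$

Martingale differences in $\ell_q$, $q\ge2$, satisfy $\mathbb E\|\sum D_t\|_q^2\le(q-1)\sum\mathbb E\|D_t\|_q^2$ (Pinelis, 1994). Use this for each $k$ with $q=2+\log p$, and sum over $k$:

$$\mathbb E\Big\|\frac1{n-1}\sum_{t=2}^n(Z_t-\mathbb EZ_t)\Big\|_\infty\le C_0\tau^{5/4}\sqrt{\frac{M\epsilon\log(2p)}n}. \tag{6}$$

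The same decomposition gives $\mathbb E|R_n(0)-R(0)|\le C_0\tau\sqrt{M/n}$.

Every element of $\mathcal M(\rho,r)$ equals $UV^T$ for two $M\times r$ matrices of norm at most $1$. By the volume bound, $\mathcal M(\rho,r)$ has a $2^{-j}$-net in operator norm made of at most $(6\cdot2^j)^{2Mr}$ matrices of norm at most $1$. Chain along these nets, starting from $\{0\}$, and apply (6) to the links:

$$\mathbb E\Phi_r\le C_0\tau^{5/4}\sqrt{\frac Mn}\Big(1+\sum_{j\ge1}\sqrt{2^{-j}Mrj}\Big)\le C_0\tau^{5/4}M\sqrt{\frac rn}.$$

Next, $\Phi_r$ is $a_u$-Lipschitz in $\xi_u$, where $a_u=(n-1)^{-1}\sum_{t=\max(u,2)}^n\kappa_{t-u}$. We have $a_u\le3\tau/(n-1)$, $\sum_ua_u\le3\tau$ and $|\mathcal P_u\Phi_r|\le a_u(\|\xi_u\|+\mathbb E\|\xi\|)$. As in Dedecker and Fan (2015), Bernstein's inequality for martingales and (3) give

$$\Phi_r\le\mathbb E\Phi_r+C_0\tau\sqrt M\big(\sqrt{y/n}+y/n\big)$$

with probability at least $1-e^{-y}$. Take $y=x+r$ and a union bound. With probability at least $1-e^{-x}$, for all $r$,

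$$\Phi_r\le KM\sqrt{r/n}+\delta,\qquad\delta=K\sqrt M\big(\sqrt{x/n}+x/n\big).$$

On this event, both $R(\hat A_r)$ and $R(\hat A_{\hat r})$ are at most $R_n(\hat A_r)+KM\sqrt{r/n}+\delta$. Since $R_n(\hat A_r)\le\min_{\mathcal M(\rho,r)}R+\Phi_r$, the theorem follows. ∎

**Proof of Theorem 3.2.** By (2), we have to bound $R(\hat A)-R(A)$. If $J=0$, then $n\le C\Lambda$, and the bound $R(0)-R(A)\le C\sqrt M$ is enough. So let $J\ge1$ and put $x=4\Lambda$. Then

$$\frac n{24}\le N\le n,\qquad\rho^L\le e^{-\Lambda}\le\frac1n,\qquad\frac{64b^2}n\le\lambda_0=\frac{16Lb^2x}N\le\frac{CM\Lambda^4}n.$$

*Step 1: reduction to bounded noise.* Let $B=(1-\rho)b$. By (3) with $p=10\Lambda$, the events $\{\|\xi\|>B\}$ and $\{\|X_1\|>b\}$ have probability at most $e^{-10\Lambda}$. Let $m=\mathbb E\,\xi\mathbf 1\{\|\xi\|\le B\}$ and $q=\|m\|/(B+\|m\|)$. Since $\xi$ is centered,

$$\|m\|\le\mathbb E\|\xi\|\mathbf 1\{\|\xi\|>B\}\le2cd\sqrt Me^{-5\Lambda},\qquad q\le e^{-5\Lambda}.$$

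Using independent coins, set $\xi'_t=-Bm/\|m\|$ with probability $q$, and $\xi_t'=\xi_t\mathbf 1\{\|\xi_t\|\le B\}$ otherwise. These variables are i.i.d., centered and bounded by $B$. Run (1) with this noise, starting from $X_1\mathbf 1\{\|X_1\|\le b\}$. The new path stays in the ball of radius $b$. It equals the observed path except with probability $2ne^{-5\Lambda}\le\eta/2$.

The new noise covariance is at most $\Sigma$ plus a positive matrix of trace $qB^2\le C$, so $s$ increases by at most $C$. Moreover $\mathbb E\|\xi-\xi'\|\le C\sqrt M/n$. Hence the stationary risks of the two models differ by at most $C\sqrt M/n$ on $\{\|Q\|\le1\}$. Both changes are absorbed by the claimed bound.

It thus suffices to prove the theorem, with probability $1-\eta/2$, when

$$\|\xi_t\|\le(1-\rho)b,\qquad\|X_t\|\le b,\qquad\operatorname{tr}\Sigma\le CM.$$

The path is no longer stationary, and $R,\Gamma$ now refer to the stationary law of this bounded model. Write $\Gamma_\lambda=\Gamma+\lambda I$ and $D(Q)=\|Q-A\|_{\Gamma_{\lambda_0}}$. We use Lemmas 6.1 and 6.2 at level $x$, and add up the failure probabilities in Step 7.

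*Step 2: two consequences of the gaps.* Let $\mathbb E_j$ be the conditional expectation given the path up to time $t_j$. For $t\in I_j$ and $i=t-t_j\ge L$,

$$P_t:=\mathbb E_jX_tX_t^T=\Gamma+A^i(X_{t_j}X_{t_j}^T-\Gamma)(A^i)^T.$$

Therefore

$$\|P_t-\Gamma\|\le\rho^{2L}b^2\le\lambda_0/8,\qquad\operatorname{tr}P_t\le CM. \tag{7}$$

Apply Lemma 6.1(b), with $v=Lb^2$, to the matrices $\sum_{t\in I_j}X_tX_t^T$ and to their traces. For $i\in\{1,3\}$ and all $\lambda\ge\lambda_0$, we obtain

$$\tfrac12\Gamma_\lambda\preceq\hat\Gamma_i+\lambda I\preceq\tfrac32\Gamma_\lambda,\qquad\operatorname{tr}\hat\Gamma_1\le CM+\lambda_0. \tag{8}$$

Next, let $j$ range over the batches of one of the three parts. Suppose that $Q_j$ is known at time $t_j$ and that $D(Q_j)\le D$, where $D$ is known when the part begins. We claim that, with probability at least $1-2e^{-x}$,

$$\Big|\frac1N\sum_jY_j-\frac1J\sum_j\big(R(Q_j)-R(A)\big)\Big|\le\frac{C_3\Lambda D}{\sqrt n}, \tag{9}$$

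where $Y_j=\sum_{t\in I_j}\big[\ell(X_{t+1}-Q_jX_t)-\ell(\xi_{t+1})\big]$ and $C_3$ depends only on $\rho$.

Indeed, $\|Q_j-A\|\le D/\sqrt{\lambda_0}$ and $|Y_j|\le\sum_{t\in I_j}\|(Q_j-A)X_t\|$. So $|Y_j|\le\frac14D\sqrt{NL/x}$, and $\mathbb E_jY_j^2\le L^2D^2$ by (7). Lemma 6.1(a) with $1/\theta=D\sqrt{NL/x}$ gives

$$\Big|\sum_j(Y_j-\mathbb E_jY_j)\Big|\le2D\sqrt{NLx}.$$

Replacing $X_{t_j}$ by an independent stationary state moves each $X_t$, $t\in I_j$, by at most $2b\rho^L\le\sqrt{\lambda_0/n}$. Hence $|\mathbb E_jY_j/L-R(Q_j)+R(A)|\le D/\sqrt n$. This proves (9).

*Step 3: localization.* Put $\mu=sM/(nr_0)$. Let $\lambda$ be the smallest element of $\mathcal G$ with $\lambda\ge\min(\mu,\sqrt\mu)$. It exists because $\sqrt\mu\le b^2\le n\lambda_0$. Considering $\mu\le1$ and $\mu>1$ separately, we find

$$\lambda\le\lambda_0+2\min(\mu,\sqrt\mu),\qquad\frac{sM}n\min(1,1/\lambda)\le r_0\lambda. \tag{10}$$

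We follow the run indexed by $(r_0,\lambda)$, and write $H=H_\lambda$, $\nu=\nu_{r_0,\lambda}$ and $\tilde A=\tilde A_{r_0,\lambda}$.

Apply Lemma 6.2 to $S=\sum_{t\in\mathcal T_1}\xi_{t+1}X_t^T$ with $V_0=N\Gamma_\lambda$. By (8),

$$V_N\preceq3NH,\qquad\mathcal H\le\operatorname{tr}(\Gamma_\lambda^{-1}\hat\Gamma_1)\le CM\min(1,1/\lambda)+1.$$

Thus $F=N^{-1}SH^{-1/2}$ satisfies $FF^T\preceq\frac3N(6\mathcal H\Sigma+20b^2xI)$. By (10) and $s\le b^2$, the sum of the $r_0$ largest eigenvalues of $FF^T$ is at most $Cr_0\lambda$.

The matrix $\tilde AH^{1/2}$ is a best approximation of rank $r_0$ to $AH^{1/2}+F-\lambda AH^{-1/2}$. Comparing it with $AH^{1/2}$, we see that $E=(\tilde A-A)H^{1/2}$ satisfies

$$\|E\|_F^2\le2\langle F-\lambda AH^{-1/2},E\rangle\le C\sqrt{r_0\lambda}\,\|E\|_F.$$

Here we used $\operatorname{rank}(E)\le2r_0$ and $\|\lambda AH^{-1/2}\|_F\le\sqrt{r_0\lambda}$. Taking for $C_1$ this last constant, we get $A\in\mathcal K_{r_0,\lambda}$.

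*Step 4: size of the subgradients.* We condition on the first part, on the event where the bounds obtained for it hold. Since $\|g_t\|\le1$,

$$\|G_j\|_{H^{-1}}^2\le W_j:=\sum_{t,t'\in I_j}|X_t^TH^{-1}X_{t'}|\le L^2b^2/\lambda_0.$$

Let $e_i^2=\max_{t\in I_j}\operatorname{tr}\big(H^{-1}A^iP_t(A^i)^T\big)$. We have $P_t\preceq\Gamma_\lambda$ and $A\Gamma_\lambda A^T\preceq\Gamma_\lambda\preceq2H$. Together with $\operatorname{rank}(A)\le r_0$ and (7), this yields

$$e_0^2\le2M,\qquad e_i^2\le2r_0\ \ (i\ge1),\qquad e_i^2\le C\rho^{2i}M/\lambda\ \ (i\ge0).$$

In particular $\sum_{0\le i<L}e_i\le C\nu$.

Write $X_{t+i}=A^iX_t+\zeta$. The vector $\zeta$ is centered and independent of the path up to time $t$, and its covariance is at most $\Gamma\preceq2H$. Hence $\mathbb E_j(X_t^TH^{-1}\zeta)^2\le2e_0^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_j|X_t^TH^{-1}X_{t+i}|\le e_0(e_i+\sqrt2).$$

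Since $L\le C\nu$, it follows that $\mathbb E_jW_j\le CL\nu^2$. Lemma 6.1(b) now gives

$$\sum_{j=J+1}^{2J}\|G_j\|_{H^{-1}}^2\le CN\nu^2+LN/4\le CN\nu^2. \tag{11}$$

*Step 5: descent.* By convexity, $Y_j\le\langle G_j,A-Q_j\rangle$. Since $A\in\mathcal K_{r_0,\lambda}$, the projection does not increase the distance to $A$, and

$$\|Q_{j+1}-A\|_H^2\le\|Q_j-A\|_H^2-2\gamma Y_j+\gamma^2\|G_j\|_{H^{-1}}^2.$$

Summing over $j$ and using (11),

$$\sum_jY_j\le\frac{2C_1^2r_0\lambda}\gamma+C\gamma N\nu^2\le C\nu\sqrt{Nr_0\lambda}.$$

By (8), all the iterates satisfy $D(Q_j)\le2\sqrt2C_1\sqrt{r_0\lambda}$. Apply (9), the convexity of $R$ and $\Lambda\le\nu$. For $Q_*=\bar Q_{r_0,\lambda}$ we obtain

$$R(Q_*)-R(A)\le C\nu\sqrt{r_0\lambda/n},\qquad D(Q_*)\le C\sqrt{r_0\lambda}. \tag{12}$$

*Step 6: selection.* We condition on the first two parts, so that $\mathcal C$ is fixed. For each $Q\in\mathcal C$, apply Lemma 6.1(c) with $a_t=\pm(A-Q)X_t$. It shows that

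$$\frac1N\sum_{t\in\mathcal T_3}\big(\|X_{t+1}-QX_t\|^2-\|\xi_{t+1}\|^2\big)$$

lies between $\frac12\|Q-A\|_{\hat\Gamma_3}^2-\lambda_0$ and $\frac32\|Q-A\|_{\hat\Gamma_3}^2+\lambda_0$. Add $\lambda_0\|Q\|_F^2$, and use (8) and $\|A\|_F^2\le r_0$. The result lies between $\frac14D(Q)^2-2r_0\lambda_0$ and $3D(Q)^2+3r_0\lambda_0$. Comparing $\check A$ with $Q_*$, we get $D(\check A)\le C\sqrt{r_0\lambda}$.

Now apply (9) on the third part, for each $Q\in\mathcal C$, with $Q_j=Q$ and $D=D(Q)$. By (8),

$$D(Q)\le\sqrt2\|Q-\check A\|_{H_{\lambda_0}}+D(\check A).$$

With $C_2=\sqrt2C_3$, the deviation in (9) is therefore at most the penalty of $Q$ plus $C_3\Lambda D(\check A)/\sqrt n$. The definition of $\hat A$ gives

$$R(\hat A)\le R(Q_*)+\frac{2\Lambda}{\sqrt n}\Big(C_2\|Q_*-\check A\|_{H_{\lambda_0}}+C_3D(\check A)\Big).$$

The last bracket is at most $C\sqrt{r_0\lambda}$. With (12), we conclude that

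$$R(\hat A)-R(A)\le C\nu\sqrt{r_0\lambda/n}. \tag{13}$$

*Step 7: conclusion.* Since $|\mathcal C|\le2Mn$, the failure probabilities of Steps 2–6 add up to at most

$$(5M+5+4|\mathcal C|)e^{-x}\le13Mn\,e^{-4\Lambda}\le\eta/2.$$

It remains to bound (13) in two ways. First, (10) gives $r_0\lambda\le CM(s+r_0\Lambda^4)/n$, and $\nu\le\sqrt M+2\Lambda\sqrt{r_0}$. As $s\le CM$ and $r_0\le M$, the right side of (13) is at most

$$\frac{C\sqrt M}n\big(\sqrt s+\Lambda^2\sqrt{r_0}\big)\big(\sqrt M+\Lambda\sqrt{r_0}\big)\le\frac{CM}n\big(\sqrt s+\Lambda^3\sqrt{r_0}\big).$$

Second, (10) gives $\lambda\le CM(\Lambda^4/n+n^{-1/2})$. Hence

$$\nu\sqrt\lambda\le\sqrt M+\Lambda\sqrt\lambda\le C\sqrt M\Big(1+\frac{\Lambda^3}{\sqrt n}+\frac{\Lambda}{n^{1/4}}\Big)\le C\sqrt M\Big(1+\frac{\Lambda^3}{\sqrt n}\Big).$$

These are the two bounds of the theorem. ∎

### 6.3 Proof of the theorems of Section 4

We use two standard facts. If $m$ is a power of two, there are orthogonal vectors $h_1,\dots,h_m\in\{\pm1\}^m$. Also, for an absolute constant $K_1\ge1$, a uniform random sign matrix with both dimensions at most $m$ has norm at most $K_1\sqrt m$ with probability at least $19/20$ (Vershynin, 2018, Theorem 4.4.5). We call such a matrix *good*, and put $\beta=\rho/K_1$.

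Fix $a=a(c,d)>0$ with $a\le\min(1/2,c/2,c\log d)$, small enough for $\mathcal N(0,a^2)$ to satisfy Assumption 2. In all the constructions $A^2=0$, so $X_t=\xi_t+A\xi_{t-1}$. Unused coordinates are set to zero.

**Proof of Theorem 4.1.** Let $m_0$ be the largest power of two with $2m_0\le M$, and let $r=\min(r_0,m_0)\ge r_0/4$. Write $u=(u^{(1)},u^{(2)})$ for two blocks of $m_0$ coordinates, and take $\ell(u)=\|u^{(2)}\|$.

We build two families of processes indexed by $\omega\in\{\pm1\}^{r\times m}$, with $m\ge r$. In each, changing one sign changes the law of the sample by at most $1/10$ in total variation. By Assouad's argument (Tsybakov, 2009, Section 2.7), for uniform $\omega$, any estimate of $\omega$ gets each sign wrong with probability at least $0.45$. It therefore makes at least $rm/5$ errors with probability at least $5/16$. As $5/16-1/20>1/4$,

$$\text{for some good }\omega,\ \text{it makes at least } rm/5 \text{ errors with probability at least } 1/4. \tag{14}$$

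*First family.* Put

$$q=\max\Big(1,\Big\lfloor\frac{\bar s}{4r}\Big\rfloor\Big),\qquad m=\big\lfloor\min(n,m_0,\sqrt{m_0n/q})\big\rfloor,\qquad p=\min(q,\lfloor m_0/m\rfloor).$$

Then $\bar s/8\le qr\le\min(\bar s,m_0)$, $m\ge r$ and $qm/p\le2n$. Let the $m$ columns of $U$ be normalized indicators of disjoint sets of $p$ coordinates in the first block. Let the $r$ columns of $V$ be normalized indicators of disjoint sets of $q$ coordinates in the second block. With independent standard Gaussian vectors $z_t,g_t$, set

$$\xi_t=a(\sqrt p\,Uz_t+\sqrt q\,Vg_t),\qquad A_\omega=\alpha\sqrt{q/p}\;V\omega U^T,\qquad\alpha=\frac\beta{20\sqrt n}.$$

Assumption 2 holds, $s\le a^2qr_0\le\bar s$, and $A_\omega\in\mathcal M(\rho,r_0)$ for good $\omega$.

We have $X_t=a(\sqrt pUz_t+\sqrt qVy_t)$ with $y_t=g_t+\alpha\omega z_{t-1}$. Changing one sign costs at most $2n\alpha^2$ in Kullback–Leibler divergence, so (14) applies by Pinsker's inequality.

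For a matrix $Q$, put $\Theta=\sqrt{p/q}\,V^TQU$ and $\Delta=\alpha\omega-\Theta$. Project the residual on the range of $V$. Then apply Jensen's inequality to $y_{t-1}$, which is centered and independent of $(g_t,z_{t-1})$. This gives

$$R(Q)-R(A_\omega)\ge a\sqrt q\,\big(\mathbb E\|g+\Delta z\|-\mathbb E\|g\|\big).$$

Let $\delta_i$ be the singular values of $\Delta$, and put $W=\|g\|^2$ and $Y=\sum_i\delta_i^2(g^{(i)})^2$. The last bracket equals

$$\mathbb E\big[\sqrt{W+Y}-\sqrt W\big]\ge\mathbb E\frac Y{2\sqrt{W+Y}}\ge\frac{(\mathbb E\sqrt Y)^2}{2\,\mathbb E\sqrt{W+Y}}\ge\frac{\|\Delta\|_F^2}{\pi\sqrt{r+\|\Delta\|_F^2}}.$$

We used the Cauchy–Schwarz inequality and $\mathbb E\sqrt Y\ge\sqrt{2/\pi}\,\|\Delta\|_F$.

Estimate $\omega$ by the signs of $\Theta$, with $Q=\hat Q$. On the event in (14), $\|\Delta\|_F^2\ge\alpha^2rm/5$. Since $\alpha^2m\le1$, the excess risk is at least a constant times $\sqrt{qr}\,m/n$. This is of order

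$$\min\big\{\sqrt{\bar s},\ M\sqrt{\bar s}/n,\ \sqrt{r_0M/n}\big\},$$

which proves the theorem when $n<M$.

*Second family.* Let $n\ge M$, $m=m_0$ and $p=\epsilon m/n$, with $\epsilon=\min(1/20,(d-1)^2)$. With probability $1-p$, let $\xi=0$. Otherwise let $\xi=\pm a\log(1/p)(h_i,0)$, with a uniform sign and a uniform index $i$. Then $\mathbb Ee^{|\xi^{(j)}|/c}\le1+\sqrt p\le d$. Also $\|\Sigma\|=a^2p\log^2(1/p)\le1$, so $s\le\bar s$.

Let $\omega_i$ be the $i$-th column of $\omega$, padded with zeros, and define

$$A_\omega u=\Big(0,\ \frac\beta m\sum_i\langle h_i,u^{(1)}\rangle\,\omega_i\Big).$$

For good $\omega$, this matrix belongs to $\mathcal M(\rho,r_0)$. The sample depends on $\omega_i$ only if the index $i$ occurs among $\xi_0,\dots,\xi_{n-1}$. This has probability at most $np/m=\epsilon$, so (14) applies.

Here $R(A_\omega)=0$. Let $\theta_i$ be the second block of $Q(h_i,0)$. Jensen's inequality in $\xi_{t-2}$ gives

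$$R(Q)\ge\frac{ap\log(1/p)}m\sum_i\|\beta\omega_i-\theta_i\|.$$

If $\theta_i$ has $e_i$ wrong signs among its first $r$ entries, the $i$-th term of the sum is at least $\beta\sqrt{e_i}\ge\beta e_i/\sqrt r$. On the event in (14), the excess risk is thus at least $a\beta p\log(1/p)\sqrt r/5$. This is of order $(M/n)\sqrt{r_0}\log(e+n/M)$.

The larger of the two lower bounds gives the theorem. ∎

**Proof of Theorem 4.2.** Let $m$ be the largest power of two with $4m\le M$, and put $k=m/16$. Replacing $r$ by $\min(r,m)$ only affects $c_*$, so we assume $r\le m$. We use four blocks of $m$ coordinates. The parameter is $\omega\in\{\pm1\}^{r\times k}$, with rows $\omega_j$.

*Two codes.* We need vectors $v_i$ ($i\le k$) and $y_{j,w}$ ($j\le r$, $w\in\{\pm1\}^k$) in $\{\pm1\}^m$ with three properties:

- within each of the two families, vectors with distinct indices have scalar product at most $m/2$ in absolute value;
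- the $v_i$ span a space of dimension at most $32\log m$;
- for at least $9/10$ of the $\omega$, the matrix with columns $y_{1,\omega_1},\dots,y_{r,\omega_r}$ is good. We then call $\omega$ admissible.

For the $v_i$, take a power of two $m'\in[16\log m,32\log m)$, draw $m'$ random signs and repeat each $m/m'$ times. By Hoeffding's inequality, the first property fails with probability at most $k^2e^{-m'/8}<1$.

Draw the $y_{j,w}$ independently and uniformly. The first property fails with probability at most $m^24^ke^{-m/8}$, which tends to $0$. The third fails with probability at most $1/2$, by Markov's inequality. So both families exist for large $M$.

*The loss.* Put $z_{j,w,i}=a(\beta y_{j,w},\rho v_i)\in\mathbb R^{2m}$ and $\delta=a\beta\sqrt m/2$. The points $\pm z_{j,w,i}$ are at mutual distance at least $2\delta$. They have a common norm, which is at least $2\delta$. Define

$$f(z)=-\sum_{j,w,i}w_i\Big[\big(\delta-\|z-z_{j,w,i}\|\big)_+-\big(\delta-\|z+z_{j,w,i}\|\big)_+\Big].$$

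The bumps are positive on disjoint balls. So $f$ is odd, $1$-Lipschitz and bounded by $\delta$. Moreover $f(z_{j,w,i})=-\delta w_i$ and $f(z_{j,w,i}/2)=0$. We take $\ell(u)=\delta+f(u^{(3)},u^{(4)})$.

*The processes.* Let $Au=(0,0,0,\rho Pu^{(2)})$, where $P$ is the orthogonal projection on the span of the $v_i$. Let $(\mathbf j,\mathbf i)$ be a uniform pair of indices, and let $\sigma$ be a sign with $\mathbb E[\sigma\mid\mathbf j,\mathbf i]=\epsilon\,\omega_{\mathbf{ji}}$, where

$$\epsilon=\tfrac1{100}\min\big(1,\sqrt{rk/n}\big).$$

Independently, let $\chi$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. The noise

$$\xi=a\sigma\chi\,(h_{\mathbf j},v_{\mathbf i},0,0)$$

is centered, because $\mathbb E\chi=0$, and it satisfies Assumption 2. Let $R_\omega$ be the corresponding risk.

*A good predictor.* For admissible $\omega$, the matrix

$$Q_\omega u=\Big(0,\ 0,\ -\frac\beta m\sum_{j\le r}\langle h_j,u^{(1)}\rangle\,y_{j,\omega_j},\ 0\Big)$$

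belongs to $\mathcal M(\rho,r)$. The last two blocks of $X_t-Q_\omega X_{t-1}$ equal $\sigma\chi z_{\mathbf j,\omega_{\mathbf j},\mathbf i}$, with the variables of time $t-1$. Hence

$$R_\omega(Q_\omega)=\delta-\delta\epsilon/3. \tag{15}$$

*An arbitrary predictor.* For any $Q$, the last two blocks of the residual are linear in $(\xi_{t-1},\xi_{t-2})$. So the value of $f$ changes sign when $\sigma_{t-1}$ and $\sigma_{t-2}$ are both reversed. With respect to the case $\epsilon=0$, the variables at these two times have density

$$\prod_{u=t-2}^{t-1}(1+\epsilon\sigma_u\omega_{\mathbf j_u\mathbf i_u}).$$

When we expand this product, the terms of degree $0$ and $2$ in $\epsilon$ contribute nothing to the expectation of $f$, by symmetry. Therefore

$$R_\omega(Q)=\delta+\delta\epsilon\,W(\omega,Q),\qquad W(\omega,Q)=\frac1{rk}\sum_{j,i}\omega_{ji}\varphi_{ji}(Q), \tag{16}$$

where the functions $\varphi_{ji}$ do not depend on $\omega$ and $|\varphi_{ji}|\le2$.

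Now let $\omega$ be uniform, and reveal $\mathcal D=(\mathbf j_t,\mathbf i_t,\sigma_t,\chi_t)_{0\le t\le n}$, which determines the sample. Changing one sign of $\omega$ costs at most $4(n+1)\epsilon^2/(rk)$ in Kullback–Leibler divergence, hence at most $1/50$ in total variation. It follows that $\mathbb E\big|\mathbb E[\omega_{ji}\mid\mathcal D]\big|\le1/50$.

The likelihood factorizes over $(j,i)$, so the $\omega_{ji}$ are independent given $\mathcal D$. Bounding the conditional mean and variance of $W$, we find for large $M$

$$\mathbb E|W(\omega,\hat Q)|\le\frac2{50}+\frac2{\sqrt{rk}}\le\frac1{12}.$$

Thus, with probability at least $1/2-1/10$, the parameter $\omega$ is admissible and $W(\omega,\hat Q)\ge-1/6$. For some fixed admissible $\omega$, the last inequality then holds with probability at least $1/4$. On this event, (15) and (16) give

$$R_\omega(\hat Q)-R_\omega(Q_\omega)\ge\delta\epsilon/6\ge c_*\min\big\{\sqrt M,\ M\sqrt{r/n}\big\}.\qquad∎$$
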